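# Rare-Event CEO Coding with Class-Weighted Focal Loss and Side Information: Leading-Order Achievability Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focal loss is commonly combined with class weights to detect rare events. This work studies the CEO problem under the symbolwise focal loss for a Bernoulli($p$) source, to leading order as $p\to0$. There are $L$ conditionally independent binary sensors, with fixed detection probabilities and false-alarm probabilities proportional to $p$, and the decompressor may have side information. Without class weights, or without side information, the optimal sum rate is the value of a linear program. With side information and a weight $p^\kappa$, $0<\kappa<1$, on the common class, the problem encodes the entire almost entropic cone. For every focus parameter, each polymatroid on $L$ points yields an explicit instance and a rate-distortion pair that is achievable if and only if the polymatroid is almost entropic. Hence, for rational $\kappa$ and with $L$ part of the input, leading-order achievability is undecidable. The same holds for the unweighted Hamming distortion with side information.

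## I. Introduction

In soft reconstruction, the decompressor reports probabilities instead of symbols. When these are scored by the log loss, some hard multiterminal problems become tractable. The main example is the CEO problem, in which several sensors separately compress conditionally independent observations of a hidden source.

Detection systems often modify the log loss in two ways: they down-weight the common class, and they discount easy examples. The result is the focal loss [1], which Dytso and Cardone [2] proposed as a distortion measure. They absorbed the weights into the source distribution, applied the focal term once to the whole block, and recovered the distortion-rate function of the log loss. They left the CEO problem open.

We take up that problem for a rare binary event, the setting for which the loss was designed. The loss is charged symbol by symbol, as it is in training. The weights then change the distortion but not how often the sensors fire, so they cannot simply be absorbed.

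**Definition 1** (Class-weighted focal loss). Let $X\sim\mathrm{Bern}(p)$. Given a *focus parameter* $\gamma\ge0$ and a *weight exponent* $\kappa\in[0,1)$, the distortion of reporting probability $q\in[0,1]$ for $X=1$ is
$$
\mathsf d(1;q)=(1-q)^\gamma\log\frac1q,\qquad \mathsf d(0;q)=p^\kappa\, q^\gamma\log\frac1{1-q}. \tag{1}
$$

Logarithms are natural. The choice $\kappa=0$ is the unweighted loss, and $\kappa=1/2$ corresponds to inverse-square-root frequency weighting. For $\gamma=0$, (1) is the weighted cross-entropy. We also treat the *Hamming distortion* $\mathsf d(x;q)=1\{x\ne q\}$, $q\in\{0,1\}$.

To leading order in $p$, the focus parameter turns out only to rescale the distortion. The weight, in the presence of side information, turns a linear program into an undecidable problem.

### A. Literature Review

The CEO problem was introduced in [3]. Courtade and Weissman [4] solved it under the log loss for any number of sensors, and showed that Berger–Tung coding is optimal. The closest model to ours is the two-encoder Poisson CEO problem of Shende and Wagner [5], solved under an analog of the unweighted log loss. Berger–Tung coding is also optimal for regular two-terminal problems at low distortion [6]. It is suboptimal in general, because encoders can gain by using aligned codes [7], [8]. Analytic properties of the expected focal loss are studied in [9].

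Chan and Grant [10] encoded the entropy region into network coding problems, and Li [11] proved that network coding is undecidable. Those constructions choose a network and the demands of many receivers. Here there is one receiver, one hidden bit and one prescribed loss. Yashfe [12] proved that membership in the almost entropic cone is undecidable, and our undecidability statement is a reduction from his theorem. Further universality properties of entropy cones, not used here, are reported in [13]. We know of no earlier link between this cone and the CEO problem for a binary source.

Two of our ingredients are standard. The rate decomposition (9) follows Wagner and Anantharam [14]. Describing an alarm by a short fingerprint comes from approximate membership testing [15].

### B. Paper Contributions and Outline

Section II defines the model and leading-order achievability. Section III proves a converse. It also shows that codes which spend no rate beyond the evidence they deliver must reveal an almost entropic function (Theorem 2). Section IV turns almost entropic functions into codes. Section V solves the focal-loss cases without weights or without side information (Theorem 4), and proves the main result (Theorem 5) and its consequences. Its examples show that the Berger–Tung sum rate can exceed the optimum by a factor arbitrarily close to $L$. Section VI discusses what remains open.

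## II. Definitions and Preliminaries

Write $T=\log(1/p)$ and $[x]^+=\max(x,0)$. For $y\in\mathbb R^L$ and $A\subseteq[1:L]$, write $y(A)=\sum_{\ell\in A}y_\ell$.

*Sensors.* Fix $a_\ell\in(0,1)$ and $b_\ell>0$ for $\ell\in[1:L]$. Let the random set $\mathsf A$ contain each $\ell$ independently with probability $a_\ell$, and put $\pi_A=\mathbb P(\mathsf A=A)$. Let $F_\ell\sim\mathrm{Bern}(b_\ell p)$ be false alarms, with $X,\mathsf A,F_1,\dots,F_L$ independent. Sensor $\ell$ observes
$$
Y_\ell=1\{F_\ell=1\ \text{ or }\ (X=1\text{ and }\ell\in\mathsf A)\}.
$$
We identify $Y=(Y_1,\dots,Y_L)$ with the set of sensors that raise an alarm.

*Side information.* Let $\nu$ be a probability mass function whose support is a finite subset of $(0,1]$ containing $1$. Given $X$, the side information $S$ is independent of everything else, with
$$
\mathbb P(S=s\mid X=1)=\nu(s),\qquad \mathbb P(S=s\mid X=0)=\nu(s)p^{1-s}\quad(s<1).
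$$
The first formula also holds at $s=1$, which receives the remaining mass under $X=0$. For $p\le1/2$ and every $s$ in the support,
$$
\nu(s)p^{1-s}\le\mathbb P(S=s\mid X=0)\le p^{1-s},\qquad \mathbb P(X=1\mid S=s)\le2p^s. \tag{2}
$$
Thus $S=s$ leaves about $sT$ nats of surprise in the event $X=1$. The case $\nu(1)=1$ means that there is no side information.

*Codes.* The letters are i.i.d. In a code of blocklength $n$, compressor $\ell$ maps $Y_\ell^n$ to $M_\ell\in\mathcal M_\ell$. The decompressor maps $M=(M_1,\dots,M_L)$ and $S^n$ to $q_1,\dots,q_n$. The sum rate and distortion are
$$
\mathsf R=\frac1n\sum_\ell\log|\mathcal M_\ell|,\qquad \mathsf D=\frac1n\sum_i\mathbb E[\mathsf d(X_i;q_i)].
$$
Let $u_p=pT/(1+\gamma)$ for the focal loss and $u_p=p$ for the Hamming distortion.

**Definition 2.** A pair $(r,d)$ is *achievable* (to leading order) if, along some sequence $p\to0$, there are codes of arbitrary blocklengths with $\limsup \mathsf R/(pT)\le r$ and $\limsup \mathsf D/u_p\le d$.

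The set of achievable pairs is closed. All asymptotic notation refers to $p\to0$ with the other parameters fixed, and in the converse it is uniform over codes.

Suppose that the messages supply $xT$ nats of evidence about an event. The normalized rate that this uses and the normalized distortion that remains will be
$$
c(x)=\sum_s\nu(s)\min(x,s),\qquad
e(x)=\begin{cases}\sum_s\nu(s)[s-\kappa-x]^+&\text{(focal)},\\ \sum_s\nu(s)1\{s>x\}&\text{(Hamming)}.\end{cases} \tag{3}
$$
The function $e$ is nonincreasing and lower semicontinuous. For a set function $f$ with values in $[0,1]$, define
$$
r_f=\sum_\ell b_\ell f(\{\ell\})+\sum_A\pi_A\,c(f(A)),\qquad d_f=\sum_A\pi_A\,e(f(A)). \tag{4}
$$

A *polymatroid* is a nondecreasing submodular set function that vanishes at $\emptyset$. It is *almost entropic* if it is a limit of functions $A\mapsto H(Z_A)$, where $Z_1,\dots,Z_L$ are finite random variables. We denote the set of almost entropic functions by $\overline{\Gamma}^*_L$ and use three known facts.

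- **(F1)** $\overline\Gamma^*_L$ is a closed convex cone [16]. Hence it contains every conditional entropy function $A\mapsto H(Z_A\mid W)$.
- **(F2)** A polymatroid $h$ is almost entropic if and only if its tight part $A\mapsto h(A)-\sum_{\ell\in A}\big(h([1:L])-h([1:L]\setminus\{\ell\})\big)$ is [17, Thm. 1 and Cor. 2]. Hence, for $y\ge0$, $h$ is almost entropic if and only if $A\mapsto h(A)+y(A)$ is.
- **(F3)** No algorithm decides, given $L$ and an integer-valued set function, whether that function lies in $\overline\Gamma^*_L$ [12, Thm. 1].

## III. Converse

We first attach evidence exponents to an arbitrary code, and then study their limits.

### A. Auxiliary Results

Fix a code. Let $K$ be uniform on $[1:n]$ and independent of the source. Write $X,\mathsf A,Y,S$ for the variables of letter $K$, and put
$$
V=(K,M,S_{\setminus K}),\qquad G=(K,X_{\setminus K}),
$$
where $\setminus K$ denotes all other letters. The output $q_K$ is a function of $(V,S)$. Given $Y$, the variable $V$ is independent of $(X,\mathsf A,S)$. Given $X$, it is independent of $S$. Define
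$$
\Lambda(v)=\frac{\mathbb P(V=v\mid X=1)}{\mathbb P(V=v\mid X=0)},\qquad
\Lambda_\ell(m)=\frac{\mathbb P(M_\ell=m\mid G,Y_\ell=1)}{\mathbb P(M_\ell=m\mid G,X=0)} .
$$
These ratios are finite because $b_\ell>0$. Let $M_\ell'$ be the message that sensor $\ell$ would send if its $K$-th observation were overwritten with $1$. With $\langle t\rangle=\min(1,[\log t]^+/T)$, set
$$
\xi=\langle\Lambda(V)\rangle,\qquad \eta_\ell=\langle\Lambda_\ell(M'_\ell)\rangle. \tag{5}
$$
Here $\xi$ measures the evidence held by the decompressor, and $\eta_\ell$ measures how finely sensor $\ell$ describes an alarm. Let $\mathbb P_1$ and $\mathbb E_1$ denote conditioning on $X=1$. Under $\mathbb P_1$, the vector $\eta$ is independent of $\mathsf A$, since it depends only on $K$ and the other letters.

**Proposition 1.** For every fixed $\delta>0$,
$$
\mathsf R\ge pT\Big(\mathbb E_1\Big[\sum_\ell b_\ell\eta_\ell+c(\xi)\Big]-o(1)\Big), \tag{6}
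$$
$$
\mathsf D\ge u_p\big(\mathbb E_1[e(\xi+\delta)]-o(1)\big), \tag{7}
$$
$$
\mathbb P_1\big(\xi>\eta(\mathsf A)+\delta\big)=o(1). \tag{8}
$$

*Proof. Rate.* We have
$$
\begin{aligned}
n\mathsf R\ge I(X^n,Y^n;M\mid S^n)
&\overset{(a)}{=} I(X^n;M\mid S^n)+\sum_\ell I(Y_\ell^n;M_\ell\mid X^n)\\
&\overset{(b)}{\ge} nI(X;V\mid S)+n\sum_\ell I(Y_\ell;M_\ell\mid X,G),
\end{aligned}\tag{9}
$$
where (a) uses conditional independence given $X^n$, and (b) uses independence across letters.

Write each mutual information as an average of relative entropies, and note that $\log t\ge T\langle t\rangle-1/t$. In $I(Y_\ell;M_\ell\mid X,G)$, keep only the term $(X,Y_\ell)=(0,1)$. Since $\mathbb E_1[1/\Lambda_\ell(M'_\ell)]\le1$, this gives
$$
I(Y_\ell;M_\ell\mid X,G)\ge(1-p)b_\ell p\,\mathbb E_1[\log\Lambda_\ell(M_\ell')]\ge(1-p)b_\ell p\,(T\,\mathbb E_1[\eta_\ell]-1).
$$
In $I(X;V\mid S)$, keep only the terms with $X=1$. By (2) and $\mathbb E_1[1/\Lambda]\le 1$,
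$$
I(X;V\mid S)\ge p\sum_s\nu(s)\,\mathbb E_1\Big[\log\frac1{2p^s+1/\Lambda}\Big]\ge p\big(T\,\mathbb E_1[c(\xi)]-1-\log3\big).
$$
These bounds prove (6).

*Distortion.* For the focal loss, $\mathsf d(1;q)\ge\log(1/q)-(1+\gamma)$ and $\mathsf d(0;q)\ge p^\kappa q^{1+\gamma}$. Changing measure in the $X=0$ term and using (2), we obtain
$$
\mathsf D\ge p\,\mathbb E_1\Big[\log\frac1{q_K}+\Omega\,q_K^{1+\gamma}\Big]-(1+\gamma)p,\qquad \Omega=\frac{p^{\kappa-S}}{2\Lambda}.
$$
The bracket is nonnegative. The inequality $\log(1/z)+\Omega z\ge\log\Omega$, applied at $z=q_K^{1+\gamma}$, then shows that it is at least $[\log\Omega]^+/(1+\gamma)$. Moreover, $[\log\Omega]^+\ge T[S-\kappa-\xi]^+-\log2$. This proves (7) for the focal loss.

For the Hamming distortion, the same change of measure gives $\mathsf D\ge p\,\mathbb E_1[\min(1,p^{-S}/(2\Lambda))]$. For small $p$, the minimum equals $1$ whenever $S>\xi+\delta$, and (7) follows.

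*Evidence.* Given $(X,G)$, the variables $M_1,\dots,M_L,S_{\setminus K}$ are independent. The likelihood ratio of $(V,G)$ is therefore
$$
\Lambda^*=\prod_\ell\big(1-a_\ell+a_\ell\Lambda_\ell(M_\ell)\big). \tag{10}
$$
We have $\mathbb E_1[\Lambda/\Lambda^*]=\mathbb E[\Lambda\mid X=0]=1$ and $\mathbb E_1[\Lambda_\ell(M_\ell)\mid\ell\notin\mathsf A]=1$. Also, $M_\ell=M'_\ell$ when $X=1$ and $\ell\in\mathsf A$. By Markov's inequality, with $\mathbb P_1$-probability at least $1-(L+1)/T$,
$$
\Lambda\le T^{L+1}\prod_{\ell\in\mathsf A}\max\big(1,\Lambda_\ell(M'_\ell)\big).
$$
On this event, $\xi\le\eta(\mathsf A)+(L+1)(\log T)/T$, which proves (8). ∎

### B. Converse Bounds

**Theorem 1.** Suppose that a sequence of codes achieves $(r,d)$. Along a subsequence, $(\mathsf A,\xi,\eta)$ converges in law under $\mathbb P_1$ to a triple $(\mathsf A,\bar\xi,\bar\eta)$ in which $\bar\eta$ is independent of $\mathsf A$, and
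$$
\bar\xi\le\bar\eta(\mathsf A)\ \text{ a.s.},\qquad r\ge\mathbb E\Big[\sum_\ell b_\ell\bar\eta_\ell+c(\bar\xi)\Big],\qquad d\ge\mathbb E[e(\bar\xi)]. \tag{11}
$$

*Proof.* The triples lie in a fixed compact set, so a subsequence converges in law. Independence passes to the limit. Take limits in Proposition 1, using the continuity of $c$ and the lower semicontinuity of $e$. Then let $\delta\downarrow0$, noting that $e(x+\delta)\uparrow e(x)$. ∎

The next theorem is the central step. An event detected by a set $A$ of sensors and an event detected by all of them look the same to the sensors in $A$. This lets us realize the evidence levels of all the sets $A$ as entropies under one joint distribution.

**Theorem 2.** In the setting of Theorem 1, suppose that $\bar\xi=f(\mathsf A)$ a.s. for a set function $f$, and that $r\le r_f$. Then $f\in\overline\Gamma^*_L$.

*Proof.* By (11), $f(\emptyset)=0$. We work along the subsequence of Theorem 1.

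*Step 1: information per alarm pattern.* We claim that, for $B\neq\emptyset$ and each $s$,
$$
D\big(P_{V|Y=B}\,\big\|\,P_{V|S=s}\big)\ge T\big(\min(s,f(B))-o(1)\big). \tag{12}
$$
This is trivial if $f(B)=0$. Otherwise, take $0<\delta<f(B)$ and let $\mathcal E=\{\xi\ge f(B)-\delta\}$, an event determined by $V$.

Given $X=1$ and $\mathsf A=B$, both $\mathcal E$ and $\{Y=B\}$ have probability tending to one. Hence $\mathbb P(\mathcal E\mid Y=B)\to1$. On $\mathcal E$ we have $\Lambda\ge p^{-(f(B)-\delta)}$, so $\mathbb P(\mathcal E\mid X=0)\le p^{f(B)-\delta}$. By (2),
$$
\mathbb P(\mathcal E\mid S=s)\le2p^s+p^{f(B)-\delta}.
$$
Data processing gives $D(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ for any laws $P,Q$. Since $\delta$ is arbitrary, (12) follows.

Next, $\mathbb P(Y=B,S=s)/p$ tends to $\pi_B\nu(s)$, plus $b_\ell$ when $(B,s)=(\{\ell\},1)$. Consequently,
$$
\sum_{B\ne\emptyset}\sum_s\mathbb P(Y=B,S=s)\min(s,f(B))=p\,(r_f+o(1)). \tag{13}
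$$

*Step 2: hiding some alarms.* Let $\rho=\frac12\nu(1)\min_B\pi_B$, and fix a nonempty set $C\subseteq[1:L]$. Independently mark each letter having $(Y_i,S_i)=(C,1)$ with probability $\rho p/\mathbb P(Y=C,S=1)$, which is below one for small $p$. Let $J_i$ indicate a mark, so that $\mathbb P(J_i=1)=\rho p$. Put $\tilde Y_i=\emptyset$ if $J_i=1$, and $\tilde Y_i=Y_i$ otherwise. The marks serve only the analysis, and the messages are still computed from $Y^n$. Define
$$
\Phi_C(A)=H(M_A\mid\tilde Y^n,S^n),\qquad A\subseteq[1:L].
$$
The sensors outside $C$ have the same observations in $Y^n$ and in $\tilde Y^n$. Thus $\Phi_C(C)=H(M\mid\tilde Y^n,S^n)$, and
$$
\Phi_C(C)\le n\mathsf R-I(\tilde Y^n;M\mid S^n)
\overset{(a)}{\le}n\mathsf R-nI(\tilde Y;V\mid S)
\overset{(b)}{\le}npT\big(r-r_f+\rho f(C)+o(1)\big).
$$
Here (a) uses independence across letters. For (b), keep the terms $\tilde Y=B\ne\emptyset$, in which $V$ has law $P_{V|Y=B}$. Then apply (12) and (13), noting that marking removes mass $\rho p$ from $(C,1)$.

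In the other direction,
$$
\Phi_C(C)\ge I(J^n;M\mid\tilde Y^n,S^n)
\overset{(c)}{\ge}nI(J;V\mid S)-nI(J;\tilde Y\mid S)
\overset{(d)}{\ge}npT\big(\rho f(C)-o(1)\big).
$$
Step (c) uses the chain rule and independence across letters. For (d), keep the term $(J,S)=(1,1)$ of the first mutual information and apply (12). To bound the second, put $\alpha=\mathbb P(J=1\mid S=1)=O(p)$ and $\alpha'=\mathbb P(\tilde Y=\emptyset\mid S=1)=1-O(p)$. With $h_{\rm b}$ the binary entropy,
$$
I(J;\tilde Y\mid S)\le h_{\rm b}(\alpha)-\alpha' h_{\rm b}(\alpha/\alpha')\le(1-\alpha')h_{\rm b}(\alpha)=O(p^2T).
$$
Since $r\le r_f$, the two bounds give
$$
\frac{\Phi_C(C)}{n\rho pT}\longrightarrow f(C). \tag{14}
$$

*Step 3: changing the marked pattern.* We show that
$$
\Phi_C(A)=\Phi_A(A)\qquad\text{whenever }\emptyset\ne A\subseteq C. \tag{15}
$$
Let $W_i=\big(\tilde Y_i\cap A,\ 1\{\tilde Y_i=\emptyset,S_i=1\}\big)$. Given $(\tilde Y^n,S^n)$, the marks are independent. Letter $i$ is marked with probability
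$$
\frac{\rho p}{\rho p+\mathbb P(Y=\emptyset,S=1)}
$$
if the second component of $W_i$ is $1$, and is unmarked otherwise. The sensors in $A$ observe $Y_i\cap A$, which equals $A$ at marked letters and $\tilde Y_i\cap A$ elsewhere. Hence $\Phi_C(A)=\mathbb E[\psi_A(W^n)]$ for a function $\psi_A$ that does not depend on $C$.

The $W_i$ are i.i.d. Their law is obtained from that of $(Y\cap A,1\{Y=\emptyset,S=1\})$ by moving mass $\rho p$ from $(A,0)$ to $(\emptyset,1)$. This law does not depend on $C$ either, which proves (15).

By (14) and (15), $f$ is the limit of $\Phi_{[1:L]}/(n\rho pT)$. Each $\Phi_{[1:L]}$ is a conditional entropy function, so (F1) gives $f\in\overline\Gamma_L^*$. ∎

## IV. Achievability

Each sensor describes an alarm by a fingerprint of its position. The $L$ fingerprints of a position are drawn jointly, with a prescribed entropy function.

**Theorem 3.** If $f\in\overline\Gamma^*_L$ and $f([1:L])<1$, then $(r_f,d_f)$ is achievable, for the focal loss and for the Hamming distortion.

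*Proof.* Fix $0<\delta\le1-f([1:L])$. By (F1), $f(A)+2\delta\,1\{A\neq\emptyset\}$ is almost entropic. Hence there is a finite random vector $Z=(Z_1,\dots,Z_L)$ with
$$
f(A)+\delta<H(Z_A)<f(A)+3\delta\qquad(A\ne\emptyset). \tag{16}
$$
Split the source into frames of $n_0=\lfloor1/(pT)\rfloor$ letters, and let $k=\lceil T\rceil$. Give each position $i\in[1:n_0]$ an independent label $Z(i)\sim P_Z^{\otimes k}$. The table $\mathcal Z$ of labels is known to all terminals. We average the rate and distortion over $\mathcal Z$. Time sharing among its finitely many values approaches these averages with deterministic codes.

*Compressors.* If sensor $\ell$ has no alarm in a frame, it sets $U_\ell=*$. Otherwise it sets $U_\ell=Z_\ell(i)$, where $i$ is the position of its first alarm. Over many frames, Slepian–Wolf coding [18] conveys $U=(U_1,\dots,U_L)$ at any sum rate above $H(U\mid S^{n_0},\mathcal Z)/n_0$.

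*Rate analysis.* Call each $X_i$ or $F_{\ell,i}$ that equals $1$ an *occurrence*. Let $\Psi$ record whether the frame has zero, one, or several occurrences. If there is exactly one, $\Psi$ also records its type: a false alarm at sensor $\ell$, or an event with $(\mathsf A_i,S_i)=(A,s)$.

The variable $\Psi$ has a fixed alphabet, and there is no occurrence with probability $1-O(1/T)$. Thus $H(\Psi)=o(1)$. The nonzero contributions to $H(U\mid\Psi,S^{n_0},\mathcal Z)$ are as follows.

- Several occurrences have probability $O(1/T^2)$ and leave entropy $O(T)$.
- A lone false alarm at $\ell$ has probability at most $n_0pb_\ell$ and leaves entropy at most $kH(Z_\ell)$.
- A lone event of type $(A,s)$ has probability at most $n_0p\pi_A\nu(s)$ and leaves entropy at most $kH(Z_A)$. Its position lies in $\{i:S_i=s\}$. By (2) and Jensen's inequality, the entropy is therefore also at most $\log(1+n_0p^{1-s})\le sT+\log2$.

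Since $n_0pT\to1$, the sum rate is at most $pT\big(r_f+3\delta(1+\sum_\ell b_\ell)+o(1)\big)$.

*Decompressor.* Let $\hat A=\{\ell:U_\ell\ne*\}$. Give position $i$ the score $\hat x_i=f(\hat A)+\delta$ if
$$
\hat A\ne\emptyset,\qquad Z_{\hat A}(i)=U_{\hat A},\qquad P_{Z_{\hat A}}^{\otimes k}(U_{\hat A})\le p^{f(\hat A)+\delta},
$$
and the score $\hat x_i=0$ otherwise. Output
$$
q_i=\tfrac12\,p^{[S_i-\kappa-\hat x_i]^+/(1+\gamma)}\quad\text{(focal)},\qquad q_i=1\{\hat x_i\ge S_i+\delta\}\quad\text{(Hamming)}.
$$
At fixed $p$ the resulting losses are bounded, so Slepian–Wolf decoding errors have a vanishing effect.

*Average distortion analysis.* Given $X_i$, the score $\hat x_i$ is independent of $S_i$. Suppose that $X_i=1$ and $\mathsf A_i=A\neq\emptyset$. With probability $1-o(1)$ there is no other occurrence in the frame and, by (16) and the law of large numbers, $\hat x_i=f(A)+\delta$. For $A=\emptyset$ we use only $\hat x_i\ge0$. Hence the letters with $X_i=1$ contribute at most $u_p(d_f+o(1))$ under either loss.

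Now suppose that $X_i=0$. If there is no false alarm at $i$, then $Z(i)$ is independent of $U$, so the conditional mean of $p^{-\hat x_i}$ is at most $2$. A false alarm at $i$ has probability at most $p\sum_\ell b_\ell$, and always $p^{-\hat x_i}\le1/p$. Since $\mathbb E[p^{S_i}\mid X_i=0]\le2p$, it follows that
$$
\mathbb E\big[p^{S_i-\hat x_i}\mid X_i=0\big]\le2p\Big(2+\sum_\ell b_\ell\Big).
$$
The focal loss at this letter is at most $2p^\kappa q_i^{1+\gamma}\le p^{S_i-\hat x_i}$. The Hamming loss is at most $p^{\delta+S_i-\hat x_i}$. Each has mean $o(u_p)$ for its own $u_p$. Letting $\delta\to0$ finishes the proof. ∎

## V. Asymptotic Limits, Comparisons, and Examples

### A. Asymptotic Limits

For the focal loss, the bounds meet when either the weight or the side information is absent.

**Theorem 4.** Consider the focal loss with any $\gamma\ge0$. Suppose that $\kappa=0$ or $\nu(1)=1$. Then $(r,d)$ is achievable if and only if
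$$
r\ge[e(0)-d]^++\min\Big\{\sum_\ell b_\ell y_\ell:\ y\in[0,1]^L,\ \sum_A\pi_A\,e(y(A))\le d\Big\}, \tag{17}
$$
where the minimum of the empty set is $+\infty$.

*Proof.* We have $c(x)\ge e(0)-e(x)$ and $c\geq0$, so (11) gives $\mathbb E[c(\bar\xi)]\ge[e(0)-d]^+$. The function $e$ is convex and nonincreasing, and $\bar\eta$ is independent of $\mathsf A$. Hence $y=\mathbb E[\bar\eta]$ is feasible in (17), which proves the converse.

If $d\ge e(0)$, apply Theorem 3 with $f=0$. Otherwise, an optimal $y$ meets the constraint with equality. Put $f(A)=\min(1-\kappa,y(A))$. For rational parameters, a multiple of $f$ is the rank function of subspaces in general position over a large finite field. By (F1), $f$ is therefore almost entropic for all parameters.

Under either hypothesis, $c=e(0)-e$ on $[0,1-\kappa]$, and $e$ vanishes beyond $1-\kappa$. Thus $d_f=d$, and $r_f$ is at most the right side of (17). Apply Theorem 3 to $(1-\delta)f$ and let $\delta\to0$. ∎

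Since $e$ is convex and piecewise linear, (17) is a linear program. Without side information, the weight only rescales both axes by $1-\kappa$. Per event, this is the effect of replacing $p$ by the re-weighted probability $p^{1-\kappa}$, so the absorption of weights in [2] survives in that case.

With both a weight and side information, the Lagrangian cost $c+\mu e$ can be shaped into a sawtooth with prescribed local minima. Let $N=2^L-1$, and put
$$
\epsilon=\frac{\kappa(1-\kappa)}{10N}\quad\text{(focal, }0<\kappa<1),\qquad \epsilon=\frac1{30N^2}\quad\text{(Hamming)}.
$$

**Proposition 2.** In either case, let $x_j\in[4j\epsilon,(4j+1)\epsilon]$ for $j\in[1:N]$. There are a law $\nu$ with at most $2N+1$ atoms, a multiplier $\mu\in(0,4N]$, and constants $\zeta\in(0,1)$ and $\beta_j\ge\zeta$, such that $g=c+\mu e$ satisfies, for every $j$,
$$
g(x)+\beta_jx\ge g(x_j)+\beta_jx_j+\zeta|x-x_j|\qquad(0\le x\le1), \tag{18}
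$$
$$
g(x)>g(x_j)\qquad(0\le x\le(4j+2)\epsilon,\ x\ne x_j). \tag{19}
$$
The constants $\zeta$ and $\beta_j$ do not depend on $x_1,\dots,x_N$. All these quantities are explicit, and they are rational when $\kappa$ and the $x_j$ are.

The construction is in Appendix A. We can now state the main result.

**Theorem 5.** Fix $L$. Consider the focal loss with any $\gamma\ge0$ and $0<\kappa<1$, or the Hamming distortion. There is a fixed choice of sensor parameters $(a_\ell,b_\ell)_{\ell\le L}$ with the following property. For every polymatroid $h$ on $[1:L]$, there are an explicit side-information law $\nu$, with fewer than $2^{L+1}$ atoms, and an explicit pair $(r,d)$ such that
$$
(r,d)\text{ is achievable}\quad\Longleftrightarrow\quad h\in\overline\Gamma^*_L .
$$
If $h$ and $\kappa$ are rational, then so are all these data.

*Proof. Construction.* By (F1), we may scale $h$ so that $\sum_\ell h(\{\ell\})\le1$. Number the subsets by $j(A)=\sum_{\ell\in A}2^{\ell-1}$, and put
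$$
f(A)=\epsilon\,\big(4j(A)+h(A)\big),\qquad \theta_\ell=f(\{\ell\}).
$$
Both $f(A)$ and $\theta(A)$ lie in $[4j(A)\epsilon,(4j(A)+1)\epsilon]\subset[0,1)$. Apply Proposition 2 with $x_{j(A)}=f(A)$, and choose
$$
a_\ell=a=\frac{\zeta\epsilon}{6NL^3},\qquad b_\ell=a(1-a)^{L-1}\beta_{j(\{\ell\})},\qquad (r,d)=(r_f,d_f). \tag{20}
$$
The sensor parameters do not depend on $h$. By (F1) and (F2), $h$ is almost entropic if and only if $f$ is. If so, $(r_f,d_f)$ is achievable by Theorem 3.

*Converse.* Suppose that $(r_f,d_f)$ is achievable, and take $(\mathsf A,\bar\xi,\bar\eta)$ from Theorem 1. Add the rate bound in (11) to $\mu$ times the distortion bound, and substitute (4). This gives
$$
0\ge\mathbb E\Big[\sum_\ell b_\ell(\bar\eta_\ell-\theta_\ell)+g(\bar\xi)-g(f(\mathsf A))\Big].
$$
Now $b_\ell=\pi_{\{\ell\}}\beta_{j(\{\ell\})}$, the vector $\bar\eta$ is independent of $\mathsf A$, and $\bar\xi=0$ when $\mathsf A=\emptyset$. The last inequality therefore reads $0\ge\mathbb E[\Delta_1+\Delta_2]$, where
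$$
\Delta_1=\sum_\ell1\{\mathsf A=\{\ell\}\}\big(g(\bar\xi)-g(\theta_\ell)+\beta_{j(\{\ell\})}(\bar\eta_\ell-\theta_\ell)\big),
$$
$$
\Delta_2=1\{|\mathsf A|\ge2\}\big(g(\bar\xi)-g(f(\mathsf A))\big).
$$
On $\{\mathsf A=\{\ell\}\}$ we have $\bar\xi\le\bar\eta_\ell$, so (18) gives
$$
\Delta_1\ge\zeta|\bar\xi-\theta_\ell|+\zeta(\bar\eta_\ell-\bar\xi)\ge\zeta|\bar\eta_\ell-\theta_\ell|. \tag{21}
$$

Let $\mathcal B=\{\max_\ell(\bar\eta_\ell-\theta_\ell)>\epsilon/L\}$. We have $\pi_{\{\ell\}}\ge a/2$, $\mathbb P(|\mathsf A|\ge2)\le L^2a^2/2$, and $0\le g\le1+\mu\le5N$. By independence and (20),
$$
\mathbb E[(\Delta_1+\Delta_2)1_{\mathcal B}]\ge\Big(\frac{a\zeta\epsilon}{2L}-\frac{5NL^2a^2}{2}\Big)\mathbb P(\mathcal B)=\frac{a\zeta\epsilon}{12L}\,\mathbb P(\mathcal B).
$$
Outside $\mathcal B$, we have $\bar\xi\le\theta(\mathsf A)+\epsilon\le(4j(\mathsf A)+2)\epsilon$, so $\Delta_2\ge0$ by (19).

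It follows that $\mathbb P(\mathcal B)=0$ and $\Delta_1=\Delta_2=0$ a.s. By (19) and (21),
$$
\bar\eta=\theta\quad\text{and}\quad\bar\xi=f(\mathsf A)\qquad\text{a.s.} \tag{22}
$$
Theorem 2 now gives $f\in\overline\Gamma^*_L$, and hence $h\in\overline\Gamma^*_L$. ∎

**Corollary 1.** Fix the focal loss with any $\gamma\ge0$ and any rational $\kappa\in(0,1)$, or the Hamming distortion. No algorithm decides, given $L$ and rational $(a_\ell,b_\ell)$, $\nu$, $r$ and $d$, whether $(r,d)$ is achievable in the sense of Definition 2.

*Proof.* Given an integer-valued set function, reject it if it is not a polymatroid. Otherwise, construct the instance of Theorem 5. An algorithm for achievability would then contradict (F3). ∎

The reduction also has a conditional consequence at positive $p$. Consider the closure of the set of pairs $(\mathsf R,\mathsf D)$ attained by codes for a given source law. Call a description of this region *elementary* if it is a first-order formula over $(\mathbb R,+,\times,<,\exp)$ whose free variables are $\mathsf R$, $\mathsf D$ and the source probabilities. The usual single-letter characterizations with bounded auxiliary alphabets are elementary.

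**Corollary 2.** Assume Schanuel's conjecture. Consider the Hamming distortion, or the focal loss with rational $\gamma\geq 0$ and rational $\kappa\in(0,1)$. No algorithm produces an elementary description of the region from $L$ and the size of the side-information alphabet.

*Proof.* The pair $(r,d)$ is achievable if and only if, for every $\delta>0$, there is $p\in(0,\delta)$ whose region contains $((r+\delta)pT,(d+\delta)u_p)$. Given an elementary description, this is a sentence about the real exponential field. Under Schanuel's conjecture, the theory of that field is decidable [19]. This contradicts Corollary 1. ∎

### B. Comparisons and Examples

In Berger–Tung coding, each $U_\ell$ is generated from $(Y_\ell,Q)$ and private randomness, where $Q$ is a time-sharing variable. The sum rate is $I(Y;U\mid S,Q)$, and the output is a function of $(U,S,Q)$.

**Lemma 1.** If $(r,d)$ is achieved by Berger–Tung coding, then (11) holds for a triple with $\bar\eta$ independent of $\mathsf A$ and $\bar\xi=\min(1,\bar\eta(\mathsf A))$.

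*Proof.* The sum rate equals $I(X;U,Q\mid S)+\sum_\ell I(Y_\ell;U_\ell\mid X,Q)$. This is the single-letter expression in (9) with $V=(Q,U)$, $G=Q$ and $M_\ell=U_\ell$. The proofs of Proposition 1 and Theorem 1 therefore apply. Now $\Lambda=\Lambda^*$, so under $\mathbb P_1$ equation (10) gives
$$
\Lambda\ge\prod_\ell\min(a_\ell,1-a_\ell)\prod_{\ell\in\mathsf A}\max\big(1,\Lambda_\ell(M'_\ell)\big).
$$
Hence $\xi\ge\min(1,\eta(\mathsf A))-O(1/T)$. ∎

**Example 1** (A factor approaching $L$). Take the focal loss with no side information, $\kappa\ge1-1/L$, and identical sensors with parameters $(a,b)$. At the least achievable distortion, $d=(1-\kappa)(1-a)^L$, Theorem 4 gives the optimal rate
$$
r=(1-\kappa)\big(1-(1-a)^L+Lb\big).
$$
This distortion forces $\bar\eta_\ell\ge1-\kappa$ a.s. for every $\ell$. By Lemma 1, Berger–Tung coding needs $r\ge(1-\kappa)L(a+b)$. The ratio of the two expressions tends to $L$ as $a\to1$ and $b\to0$. For $L=2$, $\kappa=1/2$, $a=0.9$ and $b=0.05$, they equal $0.545$ and $0.95$.

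**Example 2** (Two sensors, Hamming distortion). Apply Theorem 5 with $L=2$ and $h(A)=1/2$ for all $A\neq\emptyset$. This $h$ is entropic, so $(r_f,d_f)$ is achievable. Berger–Tung coding cannot achieve it. Indeed, (22) and Lemma 1 would give $f(\{1,2\})=\theta_1+\theta_2$, whereas the two sides differ by $\epsilon/2$.

**Example 3** (Four sensors). Let $8h$ equal $2$ on singletons, $3$ on all pairs except $\{1,2\}$, and $4$ on the other nonempty sets. This is a polymatroid. It violates the Zhang–Yeung inequality [20],
$$
2I(Z_3;Z_4)\le I(Z_1;Z_2)+I(Z_1;Z_3,Z_4)+3I(Z_3;Z_4\mid Z_1)+I(Z_3;Z_4\mid Z_2),
$$
which for $8h$ would read $2\le1$. The pair $(r_f,d_f)$ of Theorem 5 satisfies the bound (11), with the values in (22). It is nevertheless not achievable, because of this non-Shannon inequality.

## VI. Conclusion

We studied the symbolwise focal loss in a rare-event CEO problem, to leading order in the event probability. The optimal sum rate is explicit when class weights or side information are absent. When both are present, the achievable pairs determine the almost entropic cone. With side information, the Hamming distortion has the same property.

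The undecidability result concerns exact leading-order achievability. It uses an unbounded number of sensors and a side-information alphabet of size exponential in $L$. It does not show that the region at a fixed $p$ is uncomputable, and that question remains open for this model. We also do not know whether Theorem 3 with time sharing is optimal for every focal-loss instance, or whether the Hamming problem stays undecidable without side information.

## Appendix A: Proof of Proposition 2

Put $x_0=0$. Let $\sigma_j=(g(x_j)-g(x_{j-1}))/(x_j-x_{j-1})$ for $j\in[1:N]$, and let $\sigma_{N+1}=0$. It suffices to arrange the following properties.

1. On each $[x_{j-1},x_j]$, the function $g$ is concave, and it is strictly increasing on the closed left half.
2. We have $g(x)>g(x_N)$ for $x\in(x_N,1]$.
3. We have $\sigma_j+\beta_j\le-\zeta$ and $\sigma_{j+1}+\beta_j\ge\zeta$ for $j\in[1:N]$.

Indeed, property 3 gives $\sigma_1<\dots<\sigma_N<0$ and $\beta_j\ge\zeta$. By properties 1 and 2, $g$ lies above its convex piecewise linear interpolant at $x_0,\dots,x_N$, extended as a constant after $x_N$. This gives (18), and it gives (19) for $x<x_j$. For $x>x_j$ and $j<N$, use property 1 and $(x_j+x_{j+1})/2\ge(4j+2)\epsilon$. For $j=N$, use property 2.

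*Focal loss.* Here $x_N\le5N\epsilon=\kappa(1-\kappa)/2$, so $x_N\le\kappa/2$ and $\kappa+x_N<1$. Define
$$
\mu=4N,\qquad w_0=\frac{\kappa}{8N},\qquad w=4N^2+N+w_0,\qquad z_j=x_j-\frac{2N+1-j}{4N}(x_j-x_{j-1}).
$$
The point $z_j$ is at or to the right of the midpoint of $[x_{j-1},x_j]$. Let $\nu$ put mass $4N/w$ at each $z_j$, mass $1/w$ at each $\kappa+x_j$, for $j\in[1:N]$, and mass $w_0/w$ at $1$.

By (3), $g$ is continuous and piecewise linear. Away from its breakpoints,
$$
g'(x)=\nu\{s>x\}-\mu\,\nu\{s>x+\kappa\}.
$$
Put $\tau=(4N-1)w_0\in(0,\kappa/2)$. Counting atoms gives, for $x\in(x_{j-1},x_j)$,
$$
w\,g'(x)=N-\tau-4N\cdot1\{x>z_j\}.
$$
This proves property 1 and shows that $w\sigma_j=j-N-1-\tau$. Property 3 then holds with
$$
\beta_j=\frac{N-j+3/4}{w},\qquad \zeta=\frac1{4w}.
$$
For $x>x_N$, we have $w\,g'(x)\ge N\cdot1\{x<\kappa\}-\tau$. Thus $g$ increases strictly on $[x_N,\kappa]$. For $x\in[\kappa,1]$,
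$$
w\,(g(x)-g(x_N))\ge N(\kappa-x_N)-\tau>0.
$$
This proves property 2.

*Hamming distortion.* Define
$$
\mu=4\sum_{j=1}^N(N+1-j)(x_j-x_{j-1}),\qquad \nu(x_j)=\frac{2(N+1-j)(x_j-x_{j-1})}{\mu},\qquad\nu(1)=\frac12 .
$$
These masses sum to one, and $x_N+\mu\le(4N+1)^2\epsilon<1$.

On $[x_{j-1},x_j)$, the function $g$ is linear with slope in $[1/2,1]$, and at $x_j$ it drops by $\mu\nu(x_j)$. This proves property 1 and shows that $\sigma_j+2(N+1-j)\in[1/2,1]$. Property 3 then holds with $\beta_j=2(N-j)+1/2$ and $\zeta=1/2$. Finally, $g$ has slope $1/2$ on $[x_N,1)$, and $g(1)-g(x_N)=(1-x_N-\mu)/2>0$. This proves property 2. ∎
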